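# Limits on the Number of Genetic Perturbations Needed to Identify a Linear Gaussian Gene Network at All Parameter Values

Claude

*Autonomous unpublished manuscript*

## Abstract

One *cis*-eQTL per gene determines a linear Gaussian regulatory network, cyclic or not, at every value of its parameters. We ask how many loci can be saved by allowing pleiotropy while keeping this guarantee. We assume independent errors, known targets for each locus, and unknown non-zero effect sizes. For $p$ genes of in-degree at most two, exactly $p-1$ loci are needed. For acyclic networks of in-degree at most three, at least $\lfloor p/2\rfloor-1$ are needed. A known bound $d\ge2$ on the *out*-degree changes the answer: $O(d\log d\,\log p)$ suitably chosen loci suffice. Linear dependence on $d$ is impossible, since for large $d$ and $p\ge d^{20}$ every design needs $\Omega(d\log\log d\,\log p)$ loci. In the same range, if no locus targets more than $p/d$ genes, the requirement rises to $d^2\log p$, up to a factor $O(\log d)$.

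## Author Summary

Genetic variants that shift gene expression can reveal the direction of regulation. A variant acting on many genes might replace many variants acting on one gene each, but its effects can cancel inside the network. We measure the worst-case cost of such cancellation in the standard linear model. Knowing that each gene has few regulators saves only one variant. Knowing that each gene regulates few others reduces the number of variants from linear to logarithmic in the number of genes.

## Introduction

Expression quantitative trait loci (eQTL) serve as natural perturbations for orienting the edges of gene networks. Logsdon and Mezey [1] showed that when each gene has its own *cis*-eQTL, the gene–genotype block of the precision matrix is the matrix of regulatory effects with its columns rescaled. This identity holds at every parameter value, so it gives global identifiability in the sense of [2], with the graph itself unknown. They describe their perturbation set as minimally sufficient, and suggest dropping the restriction to *cis* effects.

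A dedicated instrument for each gene remains a common assumption [3–5], and recent counts for single-target variance perturbations are also linear in the number of variables [6]. Results with fewer perturbations use stronger experiments or exclude some parameter values. Logarithmically many interventions suffice if they sever incoming edges [7,8]. Three environments suffice if they change the error variances in a non-degenerate way [9]. The closest work on mean shifts is by Pfister and Peters [10], who identify a sparse equation from few instruments under rank and non-cancellation conditions. Guarantees for all parameter values have also been studied for dynamical networks whose graph is known [11].

In this paper we determine how far the perturbation set of [1] can be reduced without excluding any parameter values. We obtain the exact answer under an in-degree bound of two or more. Under an out-degree bound $d$, we obtain upper and lower bounds that agree within a factor $O(\log d/\log\log d)$ when $d$ is large and $p\ge d^{20}$. Our lower bounds use exact cancellations. They concern identification at all parameter values, and make no claim about generic parameters or about whether two graphs generate the same *family* of distributions.

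## Results

### The network model

We use the model of [1]. The expression levels $y\in\mathbb R^p$ and genotypes $x\in\mathbb R^m$ of an individual satisfy

$$y\Lambda=xB+\varepsilon,\qquad \varepsilon\sim N(0,R).\tag{1}$$

Here $\Lambda$ is invertible with unit diagonal, $R$ is diagonal and positive, and $x$ is independent of $\varepsilon$ with non-singular covariance. For $i\ne j$ there is an edge $i\to j$ when $\Lambda_{ij}\ne0$. Degrees count only these edges between genes. A network is *stable* if $I-\Lambda$ has spectral radius below one.

The *target set* of locus $\ell$ is $T_\ell=\{j:B_{\ell j}\ne0\}$, and the list $(T_1,\dots,T_m)$ is the *architecture*. An architecture *resolves* a class of networks if any two models in the class that have this architecture, and give the same law of $y$ given $x$, have the same $\Lambda$. Table 1 collects our bounds.

**Table 1. Fewest loci in a resolving architecture.**

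| Class of networks | Lower bound | Upper bound |
|---|---|---|
| All networks, or in-degree $\le2$ | $p-1$ | $p-1$ |
| Acyclic, in-degree $\le3$ | $\lfloor p/2\rfloor-1$ | $p-1$ |
| Out-degree $\le d$ | $\Omega(d\log\log d\,\log p)$ | $O(d\log d\,\log p)$ |
| Out-degree $\le d$, at most $p/d$ targets per locus | $\Omega(d^2\log p/\log d)$ | $O(d^2\log p)$ |

The last two rows are stated for large $d$ and $p\ge d^{20}$. Each lower bound is witnessed by two stable networks with different graphs. Each upper bound identifies all of $\Lambda$, $B$ and $R$.

### Networks of bounded in-degree

Borrowing a term from coding theory [12], we call a set of at least two genes a *stopping set* if no target set meets it in exactly one gene. An architecture resolves all networks exactly when it has no stopping set (Theorem 1). Sufficiency is the classical triangular argument for fixing a rotation in factor analysis [13], where reflections have also been used to produce non-uniqueness [14]. What we add is that the ambiguity already occurs among very sparse networks. A path through a stopping set can have the same distribution as that path with feedback from its last gene to all the others.

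### Networks of bounded out-degree

The feedback gene in this example is a hub. When out-degrees are at most $d$, the following architecture resolves all such networks simultaneously, with high probability (Theorem 4).

**Step 1.** Select each gene independently with probability $1/2$.

**Step 2.** Thin the selected set $O(\log 2d)$ times, each time keeping every gene with probability $1/2$. Use each thinned set as a target set.

**Step 3.** Repeat both steps independently $O(d\log p)$ times.

Stopping sets of size at most $d+1$ can be eliminated with $O(d\log p)$ loci, using selective families [15]. Theorem 3 shows that this many loci are not enough for large $d$ and $p\ge d^{20}$. Many small sets of genes can be wired together so that each absorbs the perturbations that would expose its neighbours.

Strong pleiotropy is essential to the upper bound. If each locus has at most $p/d$ targets, the cost becomes nearly quadratic in $d$ (Theorem 5), as it is for cover-free families [16,17].

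## Discussion

Under the all-parameter guarantee, the perturbation count of [1] can be improved by exactly one locus, even when every structural equation contains at most two regulators. A bound on out-degree, by contrast, permits an exponential saving. That bound must be known, because it restricts the competing network as well as the true one.

Three matters remain open. We have not closed the gap between $\log\log d$ and $\log d$. Theorem 4 proves uniqueness but supplies no efficient algorithm, whereas the larger design of Theorem 5 is decoded by a majority vote. Finally, our upper bounds concern the population distribution and give no sample sizes.

## Methods

### Likelihood and equivalence

Vectors are rows, $e_j$ is a coordinate vector, $\log$ has base two, and $p\ge2$. All implied constants are absolute. We write $S_j=\{\ell:j\in T_\ell\}$.

Put $L=\Lambda R^{-1/2}$ and $C=BR^{-1/2}$. Given $x$, the vector $y$ has mean $xCL^{-1}$ and precision $LL^T$. As in Theorem 1 of [1], two models therefore have the same law exactly when

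$$L'=LQ,\qquad C'=CQ\qquad\text{for an orthogonal }Q.\tag{2}$$

Any pair $(L,C)$ in which $L$ is invertible with non-zero diagonal defines a model, after sign changes of columns, with $\Lambda_{ij}=L_{ij}/L_{jj}$. If $Q$ is diagonal, the two models in (2) have identical parameters.

We will use the following observation. If $g$ has at least two coordinates, all non-zero, then no coordinate of $c$ is constant on a hyperplane $c\cdot g=h$. We can therefore choose $c$ on it while avoiding finitely many values in each coordinate.

### Indistinguishable networks

**Definition of a decoy:** Consider a non-empty family of disjoint sets of genes, called *blocks*, each of size at least two, together with a simple graph on the blocks. A block is *interior* to a set $T$ if it is contained in $T$ and all its neighbours meet $T$. The family is a *decoy* if, for every target set $T$, each block meeting $T$ in exactly one gene has a neighbour interior to $T$.

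**Lemma 1:** Suppose an architecture has a decoy with blocks of size at most $k$ and maximum degree $\Delta$. Then two stable models with this architecture have the same law and different graphs. Their out-degrees are at most $\Delta+k-1$ and their in-degrees are at most $\max(2,\Delta+1)$.

**Proof of Lemma 1:** Order each block $b$ and call its last gene the root $r(b)$. Fix $1/\sqrt2<\gamma<1$. Let $g_b$ be the unit vector supported on $b$ with entry $\gamma$ at the root and equal positive entries elsewhere. Let $G$ have rows $g_b$, so $GG^T=I$. Let $K$ be skew-symmetric and non-zero exactly on the edges of the decoy. Define

$$Q=I-2G^T(I+K)^{-1}G.$$

This matrix is orthogonal, because $(I+K)^{-1}+(I-K)^{-1}=2(I+K)^{-1}(I-K)^{-1}$.

Define row $j$ of $L$ to be

- $e_j$, if $j$ is in no block;
- $e_j-(g_{b,j}/g_{b,j^+})\,e_{j^+}$, if $j\in b$ has successor $j^+$;
- $\sum_a(I+K)_{ba}\,e_{r(a)}$, if $j=r(b)$.

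If $Lv^T=0$, the first two kinds of row force $v=zG$ for some $z$, and the third gives $(I+K)z^T=0$. Hence $L$ is invertible.

Rows of the first two kinds are orthogonal to every $g_a$, so $Q$ fixes them. The row of $r(b)$, multiplied by $G^T$, is $\gamma$ times row $b$ of $I+K$, so $Q$ subtracts $2\gamma g_b$ from it. Its diagonal entry becomes $1-2\gamma^2\neq0$. The graph of $LQ$ is thus the graph of $L$ with new edges from each root to the rest of its block, and the degree bounds follow. As $\gamma\to1$ and $K\to0$, both matrices $I-\Lambda$ tend to nilpotent matrices, so we can make both models stable.

It remains to choose the row $c$ of $C$ for each target set $T$. Choose a vector $f$, supported on the blocks interior to $T$, such that $h=f(I+K)$ is non-zero at every neighbour of such a block. This only requires avoiding finitely many hyperplanes. If $T$ misses $b$, then $b$ is neither interior nor adjacent to an interior block, so $h_b=0$. If $T$ meets $b$ once, then $h_b\ne0$ by the decoy property.

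We can therefore choose $c$ with support exactly $T$ and $c\cdot g_b=h_b$ for all $b$. Then $cQ=c-2fG$, which differs from $c$ only on interior blocks. These lie in $T$ and have at least two genes, so $c$ can also be chosen to make $cQ$ non-zero throughout them. Thus $cQ$ has support $T$. ∎

**Theorem 1:** The following are equivalent for an architecture:

1. It resolves all networks.
2. It resolves the stable networks of in-degree at most two.
3. It has no stopping set.

The fewest loci in such an architecture is $p-1$.

**Proof of Theorem 1:** Clearly (1) implies (2). A stopping set is a decoy with one block, so (2) implies (3) by Lemma 1.

Assume (3), and let $Q$ satisfy Equation (2). Let $U$ be the set of $j$ for which row $Q_j$ differs from $\pm e_j$. By orthogonality, $Q$ is block diagonal with respect to $U$ and its complement, and $|U|\ne1$. If $U$ is non-empty, some $T_\ell$ meets it in a single gene $j$. Restricting row $\ell$ of $CQ=C'$ to $U$ gives $C_{\ell j}Q_j=C'_{\ell j}e_j$, a contradiction. So $Q$ is diagonal, and (1) holds.

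Any $m+2$ genes contain a stopping set. To find it, repeatedly delete a gene that is the only remaining target of some locus. Each locus is used at most once, so at least two genes remain. Hence (3) forces $m\ge p-1$. Conversely, $p-1$ distinct singleton target sets satisfy (3). ∎

A linear lower bound persists when feedback is excluded.

**Theorem 2:** An architecture that resolves the acyclic networks of in-degree at most three has at least $\lfloor p/2\rfloor-1$ loci.

**Proof of Theorem 2:** If $m+2\le\lfloor p/2\rfloor$, there are two disjoint stopping sets. Single out one gene in each, and write them as $P_1\cup\{v\}$ and $P_2\cup\{u\}$. Order each $P_i$, with last gene $r_i$. Let $\xi_i$ be the indicator of $P_i$ scaled to unit length, and put $w_i=\sqrt{|P_i|}\,e_{r_i}$.

Set $g_1=\xi_1+e_v$ and $g_2=\xi_2+e_u$. Let $Q$ be the rotation that sends $g_1$ to $g_2$, sends $g_2$ to $-g_1$, and fixes their orthogonal complement. With $\alpha=z\cdot g_1$ and $\beta=z\cdot g_2$,

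$$zQ=z+\tfrac12(\alpha-\beta)g_2-\tfrac12(\alpha+\beta)g_1.$$

Give $L$ the row $e_j-e_{j^+}$ for $j\in P_i\setminus\{r_i\}$, and the row $e_j$ for genes outside both stopping sets. These rows are fixed by $Q$. The remaining rows are:

| Gene | Row of $L$ | Row of $LQ$ |
|---|---|---|
| $u$ | $e_u+\xi_1-\xi_2+e_v$ | $2e_u$ |
| $r_1$ | $w_1-\xi_2$ | $w_1+e_u$ |
| $r_2$ | $w_2+e_v$ | $w_2-\xi_1$ |
| $v$ | $2e_v$ | $e_u-\xi_1+\xi_2+e_v$ |

The matrix $L$ is triangular in the order $u,P_1,P_2,v$, and $LQ$ is triangular in the order $v,P_2,P_1,u$. Both have non-zero diagonal and in-degree at most three, and their graphs differ. No target set meets either stopping set exactly once. We can therefore choose every row of $C$ with its prescribed support and orthogonal to $g_1$ and $g_2$. Then $CQ=C$. ∎

### The lower bound for bounded degree

We now find a decoy of small degree in any architecture with few loci. The removal of rare patterns below is adapted from lower bounds for cover-free families [17]. The averaging over dyadic scales is adapted from [18].

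Put $\lambda=\frac1{16}\log p$ and assume $m\ge1$. Give a set of loci $\sigma=\{\ell_1<\dots<\ell_n\}$ the weight

$$w(\sigma)=\sum_{i=2}^n\log\big(2(\ell_i-\ell_{i-1})\big).$$

Call $\sigma$ a *tag* if $w(\sigma)\le\lambda$. The empty set is a tag. Summing over the first element and the gaps gives

$$\sum_{\sigma\ne\emptyset}4^{-w(\sigma)}\le m\sum_{i\ge0}(\pi^2/24)^i<2m.$$

The number $q$ of tags is therefore at most $3mp^{1/8}$.

Fix an integer $\kappa\ge2$. Call a set $b$ of between $2$ and $\kappa$ genes *good* if the loci meeting it exactly once form a union of at most $2\kappa$ non-empty tags, each contained in $S_j$ for some $j\in b$. For each good set we fix such a list and call these its tags.

Suppose $2\le k\le\kappa$, and exactly $\mu$ loci meet a set $b$ of $k$ genes once. Then $b$ is good provided that

$$\mu\log(2mk/\mu)\le\kappa\lambda,\tag{3}$$

where the left side is zero at $\mu=0$ and increasing on $[0,m]$. Indeed, a set $\sigma$ of $n$ loci has weight at most $n\log(2m/n)$ by concavity. Cutting it greedily from left to right gives at most $1+w(\sigma)/\lambda$ tags. Apply this, for each $j\in b$, to the loci that meet $b$ only at $j$. By concavity again, the total is at most $k+\lambda^{-1}\mu\log(2mk/\mu)$ tags.

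**Lemma 2:** Suppose $486\kappa m^4<\sqrt p$. Let $V$ be a set of at least $p/2$ genes, any $\kappa$ of which contain a good set. Then there is a decoy with blocks of size at most $\kappa$ and maximum degree at most $6\kappa$.

**Proof of Lemma 2:** Say that gene $j$ *carries* an ordered pair of tags $(\sigma,\tau)$ if $\sigma\cup\tau\subseteq S_j$. While some pair is carried by at least one but fewer than $3\kappa q^2$ remaining genes of $V$, delete those genes. Each pair is used at most once, so at most $3\kappa q^4<p/2$ genes are deleted. Afterwards, any pair carried by one surviving gene is carried by at least $3\kappa q^2$ of them.

We build disjoint good blocks from surviving genes. Each block has a *type* $(\sigma,\tau)$, which is carried by all its genes. Start with one block of type $(\emptyset,\emptyset)$. When a block of type $(\sigma,\tau)$ is created, it issues a request of type $(\tau,\nu)$ for each of its tags $\nu$. This pair is carried by one of its genes.

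Process the requests one at a time. Assign each to an existing block of the requested type that has received fewer than $4\kappa$ requests. If there is none, create a good block of that type from unused genes and assign the request to it. Join the requesting block to the receiving block. These blocks are distinct, because a locus in $\nu$ meets the first once and contains the second.

Suppose there are currently $n$ blocks. They have issued at most $2\kappa n$ requests, so at most $n/2$ blocks are full. At most one block of each type is not full, and hence $n\le2q^2$. At most $2\kappa q^2$ genes are in use, so at least $\kappa$ unused genes carry any requested pair. A new block can therefore always be created. Since $n$ is bounded, the process ends with every request assigned. All degrees are at most $2\kappa+4\kappa$.

Finally, let $T_\ell$ meet a block $b$ once. Then $\ell$ lies in a tag $\nu$ of $b$, and $b$ has a neighbour $a$ of some type $(\tau,\nu)$. Thus $a\subseteq T_\ell$. A block that sent a request to $a$ has $\nu$ among its tags, so it meets $T_\ell$. A block that received a request from $a$ has a type $(\nu,\nu')$, so it lies in $T_\ell$. Hence $a$ is interior to $T_\ell$. ∎

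**Theorem 3:** Let $d$ be sufficiently large and $p\ge d^{20}$. An architecture that resolves the stable networks with in- and out-degree at most $d$ has $\Omega(d\log\log d\,\log p)$ loci.

**Proof of Theorem 3:** Let $\kappa=2^h$ be the largest power of two not exceeding $d/7$. Put $H=\sum_{\sqrt h\le i\le h}1/i$. Then $H=\Theta(\log\log d)$, and $8\le H\le\sqrt h$ for large $d$. Suppose $m\le\kappa\lambda H/24$.

Order any $\kappa$ genes at random, and let $\mu_i$ count the loci that meet the first $2^i$ of them exactly once. Consider a locus with $n$ targets among these genes, and put $k=2^i\ge2$ and $z=nk/\kappa$. If $n\ge2$, it contributes to $\mu_i$ with probability at most

$$z\Big(1-\frac{k-1}{\kappa-1}\Big)^{n-1}\le ze^{-z/4}\le2\int_{z/2}^{z}e^{-t/4}\,dt.$$

These bounds sum to at most $8$ over $1\le i\le h$. If $n\le1$, the probabilities sum to at most $2$. Some ordering therefore has $\sum_{i=1}^h\mu_i\le8m$.

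For this ordering, some $i\in[\sqrt h,h]$ has $\mu_i\le8m/(iH)\le m$. Since $H\le i$, the left side of (3) for the first $2^i$ genes is at most

$$\frac{8m}{iH}\log\frac{2^i\,iH}{4}\le\frac{24m}{H}\le\kappa\lambda.$$

So any $\kappa$ genes contain a good set.

Because $m\le d^2\log p$, we have $486\kappa m^4\le70p^{9/20}\log^4p<\sqrt p$ for large $d$. Lemmas 1 and 2 now give two indistinguishable stable networks with different graphs and all degrees at most $7\kappa\le d$. ∎

### The upper bound for bounded out-degree

We must exclude a continuum of matrices $Q$, which may be chosen after the architecture is seen. We first show that $Q$ has few parameters relative to its off-diagonal rank. The Schur complement step is a known argument; see, for example, [19].

**Lemma 3:** Let $L,L'$ be invertible with at most $s$ non-zero entries per row. Suppose $Q=L^{-1}L'$ is orthogonal and not diagonal. Let $\rho\ge1$ be the largest order of a non-singular submatrix $Q_{J_1J_2}$ with $J_1\cap J_2=\emptyset$. Then there are $r\le\min(3\rho,p)$ and $r\times p$ matrices $A,F,G$, with between $1$ and $2s$ non-zero entries per row, such that

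$$N=F^T\operatorname{adj}(AF^T)\,G\tag{4}$$

agrees off the diagonal with a non-zero multiple of $Q$.

**Proof of Lemma 3:** Let $Z$ be the complement of $J_1\cup J_2$. By maximality of $\rho$, the Schur complement $Q_{ZZ}-Q_{ZJ_2}Q_{J_1J_2}^{-1}Q_{J_1Z}$ is diagonal. Extend it by zeros to a diagonal matrix $D$, and put $E=Q-D$. The submatrix of $E$ on rows $J_1\cup Z$ and columns $J_2\cup Z$ has rank $\rho$. Restoring the other $\rho$ rows and $\rho$ columns shows that $r=\operatorname{rank}E\le3\rho$.

Both $LE=L'-LD$ and $L'E^T=L-L'D$ have rank $r$ and at most $2s$ non-zero entries per row. Choose $r$ rows of $L$, forming $A$, such that $G=AE$ has rank $r$. Let $F$ consist of $r$ independent rows of $L'E^T$. The columns of $F^T$ span the column space of $E$, so $E=F^TY$ for some $Y$. Then $G=AF^TY$, so $AF^T$ is invertible and $E=F^T(AF^T)^{-1}G$. ∎

The next lemma replaces a union bound over the parameters. It is an adaptive version of the zero-pattern bound of Rónyai, Babai and Ganapathy [20], and plays the role that fractional covers play in [21].

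**Lemma 4:** Let $\Theta\subseteq\mathbb R^n$ be non-empty. A procedure tosses finitely many coins, asks at most $k$ questions of the form "is $f(\theta)=0$?", and then accepts or rejects. Each $f$ is a polynomial of degree at most $\Delta$, which may depend on earlier tosses and answers.

Suppose the procedure accepts with probability at most $\eta$ against every randomized responder who cannot see future tosses and whose answers are jointly consistent with some point of $\Theta$. Then

$$\Pr\big[\text{the true answers for some }\theta\in\Theta\text{ lead to acceptance}\big]\le(k\Delta+1)^n\,\eta.$$

**Proof of Lemma 4:** For $Y\subseteq\Theta$, let $\phi_e(Y)$ be the dimension of the space of functions on $Y$ given by polynomials of degree at most $e$. It is positive exactly when $Y\neq\emptyset$. A question splits $Y$ into $Y_0$, where $f=0$, and $Y_1$, where $f\ne0$. We have

$$\phi_{e+\Delta}(Y)\ge\phi_e(Y_0)+\phi_e(Y_1).\tag{5}$$

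Indeed, restriction to $Y_0$ has an image of dimension at least $\phi_e(Y_0)$. Its kernel contains the functions $fg$ with $\deg g\le e$, which form a space of dimension $\phi_e(Y_1)$.

Define a responder as follows. At question $i$, let $Y$ be the set of points consistent with the earlier answers, and put $e=(k-i)\Delta$. Choose the answer $a\in\{0,1\}$ with probability proportional to $\phi_e(Y_a)$. By (5), this probability is at least $\phi_e(Y_a)/\phi_{e+\Delta}(Y)$.

For fixed coins and fixed $\theta$, these ratios telescope. The responder therefore gives all the true answers for $\theta$ with probability at least $1/\phi_{k\Delta}(\Theta)\ge(k\Delta+1)^{-n}$. Whenever the coins admit an accepting $\theta$, this responder is accepted with at least that probability. Averaging over the coins proves the bound. ∎

**Theorem 4:** For all $p\ge2$ and $d\ge1$, some architecture with $O(d\log(2d)\log p)$ loci resolves the networks of out-degree at most $d$.

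**Proof of Theorem 4:** Put $s=d+1$, $h=\lceil\log s\rceil+15$ and $t=\lceil3000s\ln p\rceil$. If $th\ge p$, use Theorem 1. Otherwise draw $t$ independent chains $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_h$. Each gene enters $Z_0$ on a fair coin toss, and each gene of $Z_{i-1}$ stays in $Z_i$ on a fresh toss. The target sets are $Z_1,\dots,Z_h$ from every chain.

*Shapes.* If the architecture fails, Equation (2) holds with a non-diagonal $Q$, and Lemma 3 applies. Its *shape* consists of $r$, $J_1$, $J_2$ and the supports of $A,F,G$. For given $\rho$ there are at most $p^{1+2\rho+18\rho s}\le p^{20\rho s}$ shapes.

Fix a shape. Let $\theta\in\mathbb R^n$ list the entries on these supports, so that $n\le18\rho s$. Let $\Theta$ be the set where the matrix $N(\theta)$ of (4) has $N_{J_1J_2}$ non-singular. The non-zero rows of $N$ lie in the fixed set $U$ of columns used by $F$, and $|U|\le6\rho s$.

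The entries of $N$ have degree at most $2p$. By testing sums of squares of minors, we can find the rank of any submatrix with $p$ questions of degree at most $4p^2$.

*The procedure.* Reveal the chains one after another, each in three stages.

1. Toss the coins for membership in $Z_0$ of the genes outside $J_2$. Put $J_1'=J_1\cap Z_0$. Using rank questions, greedily find $J_2'\subseteq J_2$ with $N_{J_1'J_2'}$ square and non-singular.
2. Toss the coins for $J_2$. Let $W$ be the complement of $Z_0$, and put $a=|J_2'\cap W|$. Then $\operatorname{rank}N_{Z_0W}\ge a$.
3. Start with $Z=Z_0$. For $i=1,\dots,h$, visit the genes of $Z_{i-1}$ in order. At gene $j$, first ask whether deleting it from $Z$ would lower the rank of $N_{ZW}$. If so, call the visit *critical*. Then toss its coin and keep or delete it accordingly.

The procedure accepts if every critical visit, in every chain, ends in deletion. It computes at most $t(p+2hp)\le3p^2$ ranks, so it asks at most $3p^3$ questions.

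*Failure implies acceptance.* Suppose the architecture fails with this shape, and answer according to the corresponding $\theta$. The row $c$ of $C$ belonging to $Z_i$ has support $Z_i$, and $cQ$ vanishes on $W$. Since $Z_i$ and $W$ are disjoint,

$$\sum_{j\in Z_i}c_jN_{jW}=0,$$

with every coefficient non-zero. Throughout round $i$ we have $Z\supseteq Z_i$. The row of any gene kept in that round is therefore spanned by the other rows of $N_{ZW}$, so its visit is not critical.

*Acceptance is unlikely against a responder.* Take any responder allowed in Lemma 4, and condition on the earlier chains. The set $J_2'$ has size $|J_1'|$ and is chosen before its coins are tossed. Hence $a$ is binomial with parameters $\rho$ and $1/4$.

The answers agree with some point of $\Theta$. For that point, the rank of $N_{ZW}$ starts at $a$ or more and ends at $v=|Z_h\cap U|$ or less. So there are at least $a-v$ critical visits. Each is declared critical before its coin is tossed. Given the first two stages, the probability that at least $k$ critical visits occur and the first $k$ all end in deletion is thus at most $2^{-k}$. The chain is therefore accepted with probability at most

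$$\Pr[v\ge\rho/16]+\mathbb E\,2^{\rho/16-a}.$$

The second term equals $(2^{1/16}\cdot7/8)^\rho\le0.914^\rho$. For the first, put $k=\lceil\rho/16\rceil$, so that $|U|\le96ks$. Then

$$\Pr[v\ge k]\le\binom{|U|}{k}2^{-(h+1)k}\le\Big(\frac{96e}{2^{16}}\Big)^k\le250^{-k}\le\frac{5^{-\rho/16}}{50}\le\frac{0.914^\rho}{50}.$$

The two terms sum to at most $e^{-\rho/15}$. All $t$ chains are accepted with probability at most $e^{-\rho t/15}\le p^{-200\rho s}$.

*Conclusion.* Since $12p^5+1\le p^9$, Lemma 4 bounds the probability of failure with this shape by $p^{162\rho s}\,p^{-200\rho s}$. Summing over shapes, the architecture fails with probability at most $\sum_{\rho\ge1}p^{-18\rho s}<1$. ∎

### Weakly pleiotropic loci

The last theorem shows that the large target sets in this design cannot be avoided. Its upper bound combines the recovery identity of [1] with the standard intersection condition for superimposed codes [16].

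**Theorem 5:** Let $d$ be sufficiently large and $p\ge d^{20}$. Among architectures with $|T_\ell|\le p/d$ for every $\ell$, the fewest loci needed to resolve the networks of out-degree at most $d$ is $\Omega(d^2\log p/\log d)$ and $O(d^2\log p)$.

**Proof of Theorem 5:** At least $p/2$ genes have $|S_j|\le2m/d$. For any pair of them, $\mu\le4m/d$, so the left side of (3) is at most $(4m/d)\log d$. Take $\kappa$ as in Theorem 3. If $m\le\kappa\lambda d/(4\log d)$, every such pair is good. We again have $m\le d^2\log p$, so Lemmas 1 and 2 give the lower bound.

For the upper bound, place each gene in each target set independently with probability $\delta=1/(24d)$. Take $m$ to be a large constant times $d^2\log p$. By Chernoff bounds, with positive probability

$$|T_\ell|\le p/d,\qquad |S_k|\ge\delta m/2,\qquad |S_j\cap S_k|<2\delta^2m$$

for all $\ell$ and all $j\ne k$.

The law determines $\Sigma_{yx}=LC^T$, because this matrix is unchanged under (2). Fix genes $i$ and $k$. Rows $i$ and $k$ of $L$ involve at most $2d+1$ genes other than $k$. Since $(2d+1)\cdot2\delta^2m\le\delta m/4$, more than half the loci in $S_k$ target none of those genes. For each such locus,

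$$\frac{(\Sigma_{yx})_{i\ell}}{(\Sigma_{yx})_{k\ell}}=\frac{L_{ik}C_{\ell k}}{L_{kk}C_{\ell k}}=\Lambda_{ik}.$$

A majority vote over $\ell\in S_k$ therefore recovers $\Lambda_{ik}$. Given $\Lambda$, the conditional mean and covariance of $y\Lambda$ give $B$ and $R$. ∎
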